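# Structure Learning in Heavy-Tailed Graphical Models from Three Linear Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonparanormal random vector $X\in\mathbb R^p$ is observed only through $Y=AX+W$, where the known matrix $A\in\mathbb R^{d\times p}$ is the same for all samples and $W$ is Gaussian noise. Zhang, Abdi and Fekri recover the graph of $X$ when $d>p$, and ask whether $d<p$ is possible. We show that $d=3$ suffices, for every $p$, if the margins are smooth and have power-law tails. The latent correlation matrix and the signed graph can then be recovered with polynomial sample size and running time. The margins and the noise variance are unknown, and neither sparsity nor an irrepresentable condition is needed. Two lower bounds, valid for every sensing matrix, show where the improvement stops. With two sensors, graphs of degree $\Delta$ require $p^{\Omega(\Delta^{1/3})}$ samples, so three is the least number of sensors that gives polynomial sample complexity on this class. For margins with all moments finite, even $p^{o(1)}$ sensors require superpolynomially many samples.

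## 1. Introduction

The graph of a random vector $X\in\mathbb R^p$ joins two coordinates when they are dependent given all the others. In the nonparanormal model, $X_k=f_k(Z_k)$ with unknown increasing functions $f_k$ and $Z\sim\mathcal N(0,\Sigma)$. The graph is then the off-diagonal support of $\Theta=\Sigma^{-1}$ (Liu et al., 2009).

Motivated by molecular sensing, Zhang, Abdi and Fekri (2022) studied the recovery of this graph from

$$Y^{(l)}=AX^{(l)}+W^{(l)},\qquad 1\le l\le n. \tag{1}$$

Each row of $A$ represents a sensor. Their estimator reconstructs every sample by least squares and deconvolves the marginal distribution functions, so it needs more than $p$ sensors. They leave the case $d<p$ open. We determine how far $d$ can be reduced when the margins have power-law tails, and show that such a reduction is impossible for light tails.

### 1.1 Related Works

**Parametric Scenario.** For Gaussian $X$, Zhang et al. (2022) use about $p^{0.8}$ sensors. Dasarathy et al. (2015) recover a covariance matrix with sparse rows from about $\sqrt p\log p$ fixed sensors. The scale $\sqrt p$ is a natural limit for such methods, because the covariance of $Y$ has only $d(d+1)/2$ distinct entries. Vayer et al. (2023) recover sparse precision matrices from at least order $p\log p$ quadratic measurements. Azizyan et al. (2015) use very few measurements per sample, but draw a new projection for each sample.

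**Non-parametric Scenario.** With direct observations, rank correlations estimate $\Sigma$ (Liu et al., 2012; Xue and Zou, 2012). Ranks are unavailable when $d<p$.

The joint extremes of a Gaussian copula also carry information about $\Sigma$ (Ledford and Tawn, 1996). This is an instance of hidden regular variation (Resnick, 2002). Das and Fasen-Hartmann (2023) compute the tail asymptotics for power-law margins, and Das (2023) uses them for inference from direct observations. Das, Fasen-Hartmann and Klüppelberg (2019) compute tail probabilities of linear images of regularly varying vectors. These are the closest probabilistic results. They work in fixed dimension and do not recover $\Sigma$ from a projection.

Several of our ingredients have known origins. Underdetermined source separation uses the fact that a dominant source places $Y$ near a column of $A$ (Bofill and Zibulevsky, 2001). Polynomial extrapolation of noisy analytic functions is studied by Demanet and Townsend (2019). Our lower bounds use the pigeonhole argument of the Prouhet–Tarry–Escott problem (Hardy and Wright, 2008, Ch. XXI). Anderson et al. (2014) prove related low-dimensional hardness results for Gaussian mixtures and independent component analysis.

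### 1.2 Contributions

- **Three sensors suffice (Theorem 1).** For smooth power-law margins, we estimate every entry of $\Sigma$ to accuracy $\varepsilon$ from $\mathrm{poly}(p,1/\varepsilon)$ samples. The sensors may be Gaussian, or may simply read $\sum_k X_k$, $\sum_k kX_k$ and $\sum_k k^2X_k$.
- **Two sensors do not (Theorem 2).** For every $N$, there are graphs of degree $O(N^3)$, with edge strength bounded below independently of $p$, that two sensors cannot distinguish with $o(p^N)$ samples.
- **Heavy tails are needed (Theorem 3).** For uniform, exponential, Gaussian-mixture or log-normal margins, $p^{o(1)}$ sensors cannot recover even a matching from polynomially many samples.

The graph in Theorem 1 is learned although the margins cannot be (Corollary 4). Estimating the full marginal distribution functions, which Zhang et al. treat as the main obstacle, is therefore not necessary.

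## 2. Problem Formulation

In (1), the samples are independent, $\Sigma$ is a correlation matrix, and $W\sim\mathcal N(0,\sigma^2I_d)$ is independent of $X$.

**Notations.** The columns of $A$ are $a_1,\dots,a_p$. We write $\langle x\rangle=1+|x|$, $\|M\|_\infty=\max_{ij}|M_{ij}|$ and $\|M\|_{1,1}=\max_j\sum_i|M_{ij}|$. The density and distribution function of $X_k$ are $q_k$ and $F_k$. With $\Phi$ the standard normal distribution function, $g_k=f_k^{-1}=\Phi^{-1}\circ F_k$. We put $\bar F_k=1-F_k$ and $\bar\Phi=1-\Phi$. The *edge strength* is the smallest modulus of a nonzero off-diagonal entry of $\Theta$.

**Definition 1 (Power-law margins).** Fix $\alpha>0$ and positive constants $L=(L_r)_{r\ge0}$. The family $\mathcal Q$ consists of the smooth densities $q$ on $\mathbb R$ such that

$$q(x)\ge L_0^{-1}\langle x\rangle^{-\alpha-1},\qquad |q^{(r)}(x)|\le L_r\langle x\rangle^{-\alpha-1-r}\quad(r\ge0).$$

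The class $\mathcal M(K)$ consists of the nonparanormal laws with all $q_k\in\mathcal Q$ and $\|\Theta\|_{1,1}\le K$.

For suitable $L$, the family $\mathcal Q$ contains all mixtures of Student densities with $\alpha$ degrees of freedom whose locations and log-scales lie in a bounded set. Different coordinates may have different margins. In $\mathcal M(K)$ we have $K\ge1$ and $\lambda_{\min}(\Sigma)\ge1/K$, so $|\Sigma_{ij}|\le1-1/K$ for $i\ne j$.

**Definition 2 (Generic sensors).** For $B\ge p\ge3$, a matrix $A\in\mathbb R^{3\times p}$ is *$B$-generic* if $\|a_k\|_2\le B$ for all $k$, and $|\det(a_i,a_j,a_k)|\ge1/B$ for all distinct $i,j,k$.

This property persists when $B$ increases. The columns $a_k=(1,k,k^2)^\top$ form a $2p^2$-generic matrix. A standard Gaussian matrix is $p^4$-generic with probability $1-O(1/p)$, because a Gaussian $3\times3$ determinant has modulus below $\epsilon$ with probability $O(\epsilon)$.

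## 3. Recovery from Three Sensors

### 3.1 Estimator Design Intuition

If $X_i$ and $X_j$ are much larger than the other coordinates, then $Y$ lies near the plane spanned by $a_i$ and $a_j$, and both values can be read off. Power-law tails make this event only polynomially rare. Two difficulties remain.

First, other large coordinates can put $Y$ near the same plane, and may do so far more often. Their contribution to the density is smooth across the plane, so we cancel it with an oscillating test function.

Second, we see the pair only when the other coordinates are small. This may be very atypical: given $Z_i=Z_j=s$, the mean of a third coordinate can exceed $s$. However, on the Gaussian scale, the selected density is a Gaussian factor times an entire function of small exponential type. We measure it far in the tail and extrapolate it to the origin, where the selection has almost no effect.

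### 3.2 The Estimator

For $S=\{i\}$ or $S=\{i,j\}$, Lemma 2 constructs linear forms $\ell_0$ and $\ell_k$, $k\in S$, of norm at most $2B^3$, with

$$\ell_k(a_l)=\mathbb 1\{k=l\},\quad \ell_0(a_l)=0\quad(l\in S),\qquad |\ell_0(a_l)|\ge\frac1{2B}\quad(l\notin S). \tag{2}$$

Fix a smooth probability density supported in $[-1,1]$. For an interval $I$, let $\psi_{I,v}$ be the convolution of $\mathbb 1_I$ with this density rescaled to $[-v,v]$. Given scales $u\ge T$ and intervals $I_k$, define the test function

$$\Psi(y)=\cos\Big(\frac{\ell_0(y)}{T^2u}\Big)\prod_{k\in S}\psi_{I_k,v}(\ell_k(y)),\qquad v=T^4u. \tag{3}$$

The tuning parameters are

$$\delta=\frac1{50K},\qquad\gamma=\frac{\delta}{2(\alpha\vee1)},\qquad T_0=B^{10+6/\alpha},$$

$$\tau=6K\sqrt{(\alpha\vee1)\log T_0},\qquad R=\frac{10^4\tau}{\gamma},\qquad b=\tau R,\qquad h=e^{-5000b}.$$

Let $\mathcal N(D)=\{R+lR/D:0\le l\le D\}$, and put $\mathcal N_1=\mathcal N(\lceil8b\rceil)$ and $\mathcal N_2=\mathcal N(\lceil1500b\rceil)$.

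> **Algorithm 1: Graph estimation from three sensors.**
>
> **Input:** the samples, $A$, $\alpha$, $K$, $B$, and a threshold $\kappa$.
>
> **Stage I (tail quantiles).** For each $i$ and each $s\in(\mathcal N_1\cup\mathcal N_2)+\{0,h\}$, put $t=e^{s^2/(2\alpha)}$, $T=t^\delta$ and $u=t^{1-6\delta}$. For each $x\in v\mathbb Z\cap[t,t^{1+\delta}]$, average (3), with $S=\{i\}$ and $I_i=[x,\infty)$, over the first half of the samples. Let $\hat x_i(s)$ be the point whose average is closest to $\bar\Phi(s)$.
>
> **Stage II (selected density).** For each $S=\{i,j\}$ and $s\in\mathcal N_1\cup\mathcal N_2$, average (3) over the second half, with $T=u=T_0$ and $I_k=[\hat x_k(s),\hat x_k(s+h)]$. Divide by $h^2$ to obtain $\hat G(s)$.
>
> **Stage III (extrapolation).** For the same pair, put $\hat\theta=\min_{s\in\mathcal N_1}s^{-2}\log(1/|\hat G(s)|)$. Let $P$ be the polynomial interpolating $e^{\hat\theta s^2}\hat G(s)$ on $\mathcal N_2$. Set
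> $$\hat\Sigma_{ij}=\Big(\hat\theta+\log\frac{P(0)}{P(1)}\Big)^{-1}-1,\qquad\hat\Sigma_{ii}=1.$$
>
> **Output:** $\hat\Sigma$, and the signed graph of the off-diagonal entries of $\hat\Sigma^{-1}$ with modulus above $\kappa/2$. If a step is undefined, the output is arbitrary.

### 3.3 Properties of the Graphical Structure Estimator

**Theorem 1.** There are constants $C=C(\alpha,K)$ and $B_0=B_0(\alpha,L,K)$ with the following property. Let $B\ge B_0$, let $A\in\mathbb R^{3\times p}$ be $B$-generic, and let $\sigma\le B$ and $n\ge B^C$. For every law in $\mathcal M(K)$, with probability at least $1-1/B$,

$$\|\hat\Sigma-\Sigma\|_\infty\le1/B.$$

If the edge strength is at least $\kappa\in(0,1]$ and $B\ge8K^2p/\kappa$, then the signed graph is recovered exactly on the same event. The algorithm uses $\mathrm{poly}(n,B)$ arithmetic operations and evaluations of fixed functions.

## 4. Lower Bounds

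Suppose two models with different graphs give laws of $Y$ at total variation distance at most $\epsilon$. Then every graph estimator errs with probability at least $(1-n\epsilon)/2$ on one of them. The following theorems construct such pairs for every $A$. The common margin $q$ and the noise level may be revealed to the estimator.

### 4.1 Two Sensors

**Theorem 2.** Let $q\in\mathcal Q$ and $N\ge1$. There is an integer $\Delta\le C(\alpha)N^3$ such that the following holds for all sufficiently large $p$, every $A\in\mathbb R^{2\times p}$ and every $\sigma\ge0$. Two laws in $\mathcal M(4)$, with all margins equal to $q$, have

- different graphs of degree at most $\Delta$,
- edge strength at least $1/\Delta$, and
- laws of $Y$ at total variation distance at most $p^{-N}$.

Each graph consists of two cliques and isolated vertices. The cliques are $U_1\cup V_1$ and $U_2\cup V_2$ in one model, and $U_1\cup V_2$ and $U_2\cup V_1$ in the other. We arrange that two quadrants of the frequency plane cannot tell $U_1$ from $U_2$, and that the other two cannot tell $V_1$ from $V_2$.

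### 4.2 Light Tails

**Theorem 3.** Let $q$ be a density that is bounded away from zero on some interval, and suppose $\int|x|^rq(x)\,dx<\infty$ for an integer $r\ge1$. There is $C=C(q,r)$ such that the following holds for all $p\ge C$, every $A\in\mathbb R^{d\times p}$ and every $\sigma\ge0$. There are two nonparanormal laws with margins $q$, whose graphs are different matchings with latent correlation $1/2$ on each edge, and whose laws of $Y$ are at total variation distance at most

$$C\Big(\frac{d^{\,r+2}\log p}{\sqrt p}\Big)^r.$$

The same proof gives a statement about the margins.

**Corollary 4.** Let $q\in\mathcal Q$, $\tilde q(x)=(q(x-1)+q(x+1))/2$ and $N\ge1$. For all large $p$, every $A\in\mathbb R^{3\times p}$ and every $\sigma\ge0$, two different product laws with margins in $\{q,\tilde q\}$ give laws of $Y$ within $p^{-N}$ in total variation.

The density $\tilde q$ belongs to $\mathcal Q$ after $L$ is enlarged, and it is symmetric if $q$ is.

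### 4.3 Discussions

**Minimum Projection Dimension $d$.** On $\mathcal M(4)$, three sensors recover all graphs with edge strength at least $1/p$ from $p^{C(\alpha)}$ samples, whatever their degree. By Theorem 2, no polynomial bound holds with two sensors. The minimum is therefore exactly three. If the density in Theorem 3 has all moments finite, then $r$ is arbitrary, and no choice $d=p^{o(1)}$ gives a polynomial bound.

**Minimum Sample Size $n$.** The exponent in Theorem 1 is very large, and the algorithm is not proposed for practical use. Some growth with $\alpha$ is unavoidable: by Theorem 3, three sensors need $p^{r/2-o(1)}$ samples for every positive integer $r<\alpha$.

## 5. Conclusions

For nonparanormal models with smooth power-law margins, the requirement $d>p$ can be replaced by $d=3$ at polynomial cost, and not by $d=2$. Our upper bound assumes a common, known tail index. It does not cover bounded margins, for which Theorem 3 excludes such a result. We have not determined whether two sensors can learn graphs of fixed degree $\Delta$ from $p^{C(\Delta)}$ samples.

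## Appendix A. Analysis of the Three-Sensor Estimator

### A.1 Notations

Implicit constants depend only on $\alpha,L,K$, and on an order $r$ or exponent $N$ when one appears. We take $B$ sufficiently large. Put $\eta=e^{-\gamma R^2}$. The definitions give

$$\gamma R^2=10^4b,\qquad\eta=h^2,\qquad T_0^{10}\le e^b,\qquad R^2=C(\alpha,K)\log B.$$

### A.2 Proof of Theorem 1

The algorithm averages at most $B^{C'}$ functions bounded by one, where $C'=C'(\alpha,K)$. This gives the running time. Choose $C$ so that each half of the sample has size at least $e^{13KR^2}$. Apply Hoeffding's inequality and a union bound, conditioning on the first half when treating the second. With probability at least $1-1/B$, every average is within $e^{-6KR^2}$ of its expectation. We work on this event.

**Stage I: the quantiles.** Here $s\in[R,3R]$, $u\ge T\ge\eta^{-1}\ge T_0$ and $v=t^{1-2\delta}$. Both $t^{-2\delta}$ and $e^{-\delta s^2}$ are at most $\eta^2$. At each grid point,

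$$\bar F_i(x)\gtrsim e^{-(1+\delta)s^2/2}. \tag{4}$$

By Lemma 1(a), $|X_k|>u$ implies $|Z_k|\ge z_*$, where $z_*^2=(1-7\delta)s^2$. For $k\ne i$, each of the four variables $\pm Z_i\pm Z_k$ has variance at most $2(2-50\delta)$. Hence

$$\mathbb P(X_i\ge x,\ |X_k|>u)\le4e^{-z_*^2/(2-50\delta)}\le4e^{-(1+3\delta)s^2/2}\lesssim\eta^2\bar F_i(x).$$

Also $\mathbb P(|X_i-x|\le2v)\lesssim(v/x)\bar F_i(x)\le\eta^2\bar F_i(x)$. Lemma 3(b,c), with $N$ large, now gives

$$\mathbb E\Psi(Y)=\bar F_i(x)\big(1+O(p\eta^2)\big).$$

By (4), the empirical average satisfies the same estimate.

Lemma 1(a) gives $f_i(s)\asymp s^{1/\alpha}t$, so some grid point is within $v$ of $f_i(s)$. At that point $\bar F_i(x)=\bar\Phi(s)(1+O(\eta^2))$. The choice of $\hat x_i(s)$ therefore ensures $\bar F_i(\hat x_i(s))=\bar\Phi(s)(1+O(p\eta^2))$. The derivative of $-\log\bar\Phi$ is at least one on $[1,\infty)$, so

$$|g_i(\hat x_i(s))-s|\le\eta. \tag{5}$$

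**Stage II: the selected density.** Fix $S=\{i,j\}$. Let $\rho=\Sigma_{ij}$, and let $\phi_\rho$ be the density of $Z_S$. Take the weight $\omega$ of Lemma 3 with $T=u=T_0$, and define

$$G(z)=\phi_\rho(z)\,\mathbb E[\omega\mid Z_S=z],\qquad z\in\mathbb R^2.$$

Since $\omega$ depends only on $(Z_{S^c},W)$, expanding the exponent of the Gaussian density gives

$$G(z)=e^{-z^\top\Theta_{SS}z/2}\,\phi_\rho(0)\,\mathbb E\big[\omega\,e^{-z^\top\Theta_{SS^c}Z_{S^c}}\mid Z_S=0\big]. \tag{6}$$

If $\omega\ne0$, then $|X_k|\le T_0^4$ for $k\notin S$. Lemma 1(a) then gives $|Z_k|\le\tau/(2K)$. The exponent inside the expectation in (6) thus has modulus at most $\tau\|z\|_\infty$, for complex $z$ as well. On the diagonal we obtain

$$G(s,s)=e^{-\theta s^2}H(s),\qquad0<\theta\le K,\qquad H\text{ entire},\quad|H(\zeta)|\lesssim e^{\tau|\zeta|}. \tag{7}$$

Let $s\in[R,2R]$ be a node. Formula (6), and its version with $\mathbb 1\{\omega\ne0\}$ in place of $\omega$, show that

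$$\|\nabla G(z)\|+\phi_\rho(z)\,\mathbb P(\omega\ne0\mid Z_S=z)\lesssim Re^{-\theta s^2+3b}$$

whenever $z$ is within $O(h)$ of $(s,s)$.

The endpoints of $I_k$ are at least $e^{R^2/(2\alpha)}\ge\eta^{-50}$, while $v=T_0^5\le\eta^{-1}$. By Lemma 1(b), moving an endpoint by $2v$ changes its image under $g_k$ by at most $\eta$. Combine this with (5). On the Gaussian scale, the boundary layer in Lemma 3(c) has area $O(h\eta)$, and so does the symmetric difference between $I_i\times I_j$ and $[s,s+h]^2$. Both sets lie within $O(h)$ of $(s,s)$.

Choose $N$ in Lemma 3 so that $T_0^{-N}\le e^{-6KR^2}$. Since $\eta=h^2$,

$$|\hat G(s)-G(s,s)|\lesssim hRe^{-\theta s^2+3b}+h^{-2}e^{-6KR^2}.$$

Using $\theta s^2\le4KR^2$, we conclude that

$$|\hat G(s)-G(s,s)|\le e^{-\theta s^2-4000b}. \tag{8}$$

Next let $x\in\{0,1\}$. Given $Z_S=(x,x)$, each other $Z_k$ has variance at most one and mean of modulus at most $2K$. The event $|X_k|>T_0$ forces $Z_k^2\ge\frac32\alpha\log T_0$, so its conditional probability is $O(T_0^{-\alpha/2})$. By Lemma 3(b),

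$$\mathbb E[\omega\mid Z_S=(x,x)]=1-O(T_0^{-2}+pT_0^{-\alpha/2})=1-O(B^{-2}).$$

Thus

$$G(x,x)=\phi_\rho(0)\,e^{-x^2/(1+\rho)}\big(1+O(B^{-2})\big)\asymp1,\qquad x\in\{0,1\}. \tag{9}$$

**Stage III: extrapolation.** Apply Lemma 4 to $H$ on $\mathcal N_1$, with the zero polynomial. By (7) and (9),

$$1\lesssim H(0)\lesssim4^{-8b}e^{10b}+11^{8b}\max_{\mathcal N_1}|H|.$$

Since $8\log4>11$ and $8\log11<19.2$, it follows that $\max_{\mathcal N_1}|H|\ge2e^{-20b}$. By (7) and (8), the quantity $e^{\theta s^2}|\hat G(s)|$ is at most $e^{3b}$ at every node of $\mathcal N_1$, and at least $e^{-20b}$ at one of them. Hence

$$|\hat\theta-\theta|\le20b/R^2.$$

The entire function $\tilde H(\zeta)=e^{(\hat\theta-\theta)\zeta^2}H(\zeta)$ is therefore $O(e^{2010b})$ on $|\zeta|\le10R$. By (8), it differs from $P$ by at most $e^{-3920b}$ on $\mathcal N_2$. Lemma 4 gives, for $x\in\{0,1\}$,

$$|P(x)-e^{\hat\theta x^2}G(x,x)|\lesssim4^{-1500b}e^{2010b}+11^{1500b}e^{-3920b}\le e^{-b}\le B^{-2}.$$

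Together with (9), this yields

$$\hat\theta+\log\frac{P(0)}{P(1)}=\frac1{1+\rho}+O(B^{-2}).$$

Thus $|\hat\Sigma_{ij}-\rho|\le1/B$.

**Stage IV: the graph.** Suppose $B\ge8K^2p/\kappa$. Then $\|\hat\Sigma-\Sigma\|_{\rm op}\le p/B\le1/(2K)$, so $\|\hat\Sigma^{-1}-\Theta\|_{\rm op}\le2K^2p/B\le\kappa/4$. Thresholding at $\kappa/2$ returns the signed graph. ∎

### A.3 Supporting Lemmas

**Lemma 1 (Regularity).** For a law in $\mathcal M(K)$ with joint density $\pi_X$:

(a) $\langle f_k(z)\rangle^\alpha\asymp\langle z\rangle e^{z^2/2}$.

(b) $|g_k^{(r)}(x)|\lesssim\langle x\rangle^{-r}\langle g_k(x)\rangle^{-1}$ for $r\ge1$.

(c) $\int\prod_k\langle x_k\rangle^{\mu_k}\,|\partial^\mu\pi_X(x)|\,dx\lesssim1$ for each multi-index $\mu$ of order $r$, uniformly in $p$.

*Proof.* We have $\min(F_k,\bar F_k)(x)\asymp\langle x\rangle^{-\alpha}$ and $\bar\Phi(|z|)\asymp e^{-z^2/2}/\langle z\rangle$. This proves (a).

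The identity $g_k'=\sqrt{2\pi}\,q_ke^{g_k^2/2}$ gives (b) for $r=1$. Definition 1 implies $|(\log q_k)^{(j)}(x)|\lesssim\langle x\rangle^{-j}$ for $j\ge1$. The higher orders follow by induction, applying Leibniz's rule to

$$g_k''=g_k'\big((\log q_k)'+g_kg_k'\big).$$

For (c), put $z_k=g_k(x_k)$. Then

$$\log\pi_X(x)=\text{const}+\sum_k\log q_k(x_k)-\tfrac12z^\top(\Theta-I)z.$$

By (b), for $0\ne\nu\le\mu$,

$$\prod_k\langle x_k\rangle^{\nu_k}\,|\partial^\nu\log\pi_X|\lesssim1+\sum_{k:\mu_k>0}\sum_l|\Theta_{kl}||z_l|.$$

By Minkowski's inequality, each moment of the right side under $\pi_X$ is bounded independently of $p$. Finally, $\partial^\mu\pi_X/\pi_X$ is a sum of boundedly many products of such derivatives, with multi-indices adding up to $\mu$. ∎

**Lemma 2 (Linear forms).** If $A$ is $B$-generic, forms of norm at most $2B^3$ satisfying (2) can be found in polynomial time.

*Proof.* Extend $S$ to a triple $\{i,j,l\}$, and take the forms $\ell_k$ from the basis dual to $a_i,a_j,a_l$. Their norms are at most $B^3$ by Cramer's rule. If $S=\{i,j\}$, take $\ell_0=\det(a_i,a_j,\cdot)$.

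If $S=\{i\}$, take $\ell_0=\det(a_i,a_j+\lambda a_l,\cdot)$ with $\lambda\in\{1,\dots,p\}$. Always $|\ell_0(a_l)|\ge1/B$. For $k\notin\{i,l\}$, the value $\ell_0(a_k)$ is affine in $\lambda$, with slope of modulus at least $1/B$. Each such $k$ excludes at most one integer $\lambda$, so a valid choice remains. ∎

**Lemma 3 (Filtering).** Let $u\ge T\ge B^{10}$. There is a weight $\omega\in[-1,1]$, depending only on $(X_{S^c},W)$ and not on the intervals in (3), with the following properties for every $N$.

(a) $\omega=0$ unless $|X_k|\le T^3u$ for all $k\notin S$.

(b) $\omega\ge1-T^{-2}$ if $\|W\|_2\le u$ and $|X_k|\le u$ for all $k\notin S$. Moreover, $\mathbb P(\|W\|_2>u)\lesssim T^{-N}$.

(c) Let $I=\prod_{k\in S}I_k$, and let $I^\partial$ be the set of points within sup-norm distance $2v$ of its boundary. Then

$$\big|\mathbb E\Psi(Y)-\mathbb E[\omega\mathbb 1\{X_S\in I\}]\big|\le\mathbb P(\omega\ne0,\ X_S\in I^\partial)+O(T^{-N}).$$

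*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\chi_k=\chi(X_k/(T^3u))$ and

$$\omega=\mathbb 1\{\|W\|_2\le u\}\,\cos\Big(\frac{\ell_0(Y)}{T^2u}\Big)\prod_{k\notin S}\chi_k.$$

By (2), $\omega$ does not involve $X_S$. Property (a) is immediate.

If $\|W\|_2$ and all $|X_k|$, $k\notin S$, are at most $U$, then each of our forms satisfies

$$\Big|\ell\Big(\sum_{k\notin S}a_kX_k+W\Big)\Big|\le4B^5U\le TU. \tag{10}$$

Taking $U=u$ proves the first part of (b). The second part follows from $\sigma\le uT^{-0.9}$.

For (c), condition on $W$ and write

$$1-\prod_{k\notin S}\chi_k=\sum_{k\notin S}(1-\chi_k)\prod_{l\notin S,\ l<k}\chi_l.$$

Multiply the $k$th term by $\Psi(Ax+W)\pi_X(x)$ and integrate. As a function of $x_k$, the cosine has frequency at least $(2BT^2u)^{-1}$.

The $j$th derivatives in $x_k$ of the cutoff and of the factors $\psi$ are $O((T^3u)^{-j})$, because $|\ell(a_k)|/v\le(T^3u)^{-1}$. On the support of the integrand, $|x_k|\ge T^3u/2$. By Lemma 1(c), the integral of $|\partial_k^j\pi_X|$ over that region is also $O((T^3u)^{-j})$.

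Integrating by parts $r$ times in $x_k$ therefore bounds the term by $O((2B/T)^r)$. There are no boundary terms, since all the derivatives involved are integrable. Summing over $k$, taking $r$ large and discarding the event $\|W\|_2>u$, we get

$$\mathbb E\Psi(Y)=\mathbb E\Big[\omega\prod_{k\in S}\psi_{I_k,v}(\ell_k(Y))\Big]+O(T^{-N}).$$

If $\omega\ne0$, then (10) with $U=T^3u$ gives $|\ell_k(Y)-X_k|\le v$ for $k\in S$. The product then equals $\mathbb 1\{X_S\in I\}$ unless $X_S\in I^\partial$. ∎

**Lemma 4 (Extrapolation).** Let $R\ge1$, and let $H$ be entire with $|H|\le M$ on $|\zeta|\le10R$. Let $P$ have degree at most $D$, with $|P-H|\le\epsilon$ on $\mathcal N(D)$. Then $|P-H|\le4^{-D}M+11^D\epsilon$ on $[0,1]$.

*Proof.* Let $P_H$ interpolate $H$ at the nodes $s_0,\dots,s_D$. Hermite's formula reads

$$H(x)-P_H(x)=\frac1{2\pi i}\oint_{|\zeta|=10R}\frac{H(\zeta)}{\zeta-x}\prod_{l=0}^D\frac{x-s_l}{\zeta-s_l}\,d\zeta.$$

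For $x\in[0,1]$, each of the $D+1$ ratios has modulus at most $1/4$. The remainder is thus at most $4^{-D}M$. The moduli of the Lagrange basis polynomials at $x$ sum to at most

$$\sum_{l=0}^D\frac{(2D)^D}{l!\,(D-l)!}=\frac{(4D)^D}{D!}\le11^D.$$

Hence $|P(x)-P_H(x)|\le11^D\epsilon$. ∎

## Appendix B. Proof of Theorem 2

Put

$$D=\lceil4(N+2)(1+1/\alpha)\rceil,\qquad r=5D,\qquad m=2Dr^2+1,\qquad\Delta=2m,$$

and let $\zeta=p^{-D}$, $\epsilon=p^{-1/5}$ and $\beta=(\alpha\wedge1)/2$. Implicit constants depend only on $q$ and $N$.

Linear maps and the addition of independent noise cannot increase total variation distance. We may therefore assume that $\sigma=0$ and that $A$ has two orthonormal rows, enlarging its row space if necessary. In particular, $|A_{lk}|\le1$.

**Stage I: separating the columns.** A rotation by $\pi/2$ reverses the sign of every product $A_{1k}A_{2k}$. Consider the angles in $[0,\pi/2]$ for which at least half of the rotated columns have a nonnegative product, and those for which at least half have a nonpositive product. These two sets are closed and nonempty, and they cover the interval. Hence they intersect.

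After a rotation, there are therefore disjoint index sets $U$ and $V$, each of size at least $p/5$, with

$$A_{1k}A_{2k}\le0\quad(k\in U),\qquad A_{1k}A_{2k}\ge0\quad(k\in V).$$

Let $\bar a_k$ be $a_k$ with all entries of modulus below $\zeta^{1+1/\beta}$ replaced by zero. The sign conditions still hold.

**Stage II: matching power sums.** Classify each entry of $\bar a_k$ by its sign and, if it is nonzero, by the interval of length $\epsilon$ containing the logarithm of its modulus. This divides the columns into $O(\epsilon^{-2}\log^2p)$ classes. For large $p$, one class contains at least $\sqrt p$ indices from $V$. On that class we can write

$$\bar a_k=\big(v_1(1+\xi_k),\ v_2(1+\xi_k')\big)^\top,\qquad v_1v_2\ge0,\qquad|\xi_k|,|\xi_k'|\le2\epsilon.$$

To each $m$-subset of these indices, associate the $r^2$ sums $\sum_k\xi_k^{\,j}(\xi_k')^{j'}$ with $0\le j,j'<r$. They lie in $[-m,m]^{r^2}$, which is covered by $O(p^{Dr^2})$ cubes of side $\zeta$. There are $\Omega(p^{m/2})$ subsets, and $m/2>Dr^2$. Two distinct subsets therefore fall in the same cube.

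Remove their intersection. We obtain disjoint nonempty sets $V_1,V_2\subset V$ of equal size at most $m$, whose corresponding sums differ by at most $\zeta$. Construct $U_1,U_2\subset U$ in the same way.

**Stage III: the two models.** The first model has blocks $U_1\cup V_1$ and $U_2\cup V_2$. The second has blocks $U_1\cup V_2$ and $U_2\cup V_1$. Latent correlations equal $1/2$ within a block and zero otherwise, and all margins equal $q$.

All four blocks have the same size $k_0\le\Delta$. Their precision matrix is

$$2\Big(I-\frac{\mathbf 1\mathbf 1^\top}{k_0+1}\Big).$$

Hence the graphs differ, $\|\Theta\|_{1,1}\le4$, and the edge strength is at least $1/\Delta$.

Let $\Lambda$ be the characteristic function of a block, which is symmetric in its arguments. For $t\in\mathbb R^2$, put $s=A^\top t$. Up to a factor of modulus at most one, the difference $\mathcal D(t)$ between the two characteristic functions of $Y$ equals

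$$\Lambda(s_{U_1},s_{V_1})\Lambda(s_{U_2},s_{V_2})-\Lambda(s_{U_1},s_{V_2})\Lambda(s_{U_2},s_{V_1}). \tag{11}$$

**Stage IV: comparing characteristic functions.** Let $\|t\|_2\le1/\zeta$. Since $\mathbb E|X_k|^\beta<\infty$, the function $\Lambda$ is $\beta$-Hölder. Replacing each $s_k$ by $\bar s_k=\bar a_k^\top t$ thus changes (11) by $O(\zeta)$.

Suppose that $t_1t_2\ge0$. Then $v_1t_1$ and $v_2t_2$ do not have opposite signs. With $s_0=v_1t_1+v_2t_2$, there is $\lambda\in[0,1]$ such that

$$\bar s_k=s_0(1+e_k),\qquad e_k=\lambda\xi_k+(1-\lambda)\xi_k'\qquad(k\in V_1\cup V_2).$$

For any first argument $w$, consider the function

$$e\longmapsto\Lambda\big(w,s_0(\mathbf 1+e)\big),\qquad\|e\|_\infty\le\tfrac12.$$

Its value is the Fourier transform, at $(w,s_0\mathbf 1)$, of the block density after dilating the last $|V_1|$ coordinates by the factors $1+e_k$. By Lemma 1(c), the derivatives of that density in $e$, up to order $r$, are bounded in $L^1$. The derivatives of our function are therefore bounded uniformly in $w$ and $s_0$.

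Its Taylor polynomial of degree $r-1$ at zero is symmetric. It is thus a polynomial, with bounded coefficients, in the power sums $\sum_ke_k^j$ with $j<r$. By Stage II, these sums differ by $O(\zeta)$ between $V_1$ and $V_2$. The Taylor remainder is $O(\epsilon^r)=O(\zeta)$. Consequently,

$$\sup_w|\Lambda(w,\bar s_{V_1})-\Lambda(w,\bar s_{V_2})|\lesssim\zeta,$$

and (11) is $O(\zeta)$.

If $t_1t_2\le0$, the same argument exchanges $U_1$ with $U_2$, and again (11) is $O(\zeta)$. We have shown that $|\mathcal D(t)|\lesssim\zeta$ whenever $\|t\|_2\le1/\zeta$.

**Stage V: total variation.** Two integrations by parts and Lemma 1(c) give

$$|\mathcal D(t)|\lesssim\|A^\top t\|_\infty^{-2}\le p\,\|t\|_2^{-2}.$$

Splitting the integral at radius $\zeta^{-1/2}$ yields $\int|\mathcal D|^2\lesssim p^2\zeta$. By Plancherel's theorem, the two densities of $Y$ are $O(p\zeta^{1/2})$ apart in $L^2$. Their $L^1$ distance on the disc of radius $\zeta^{-1/4}$ is therefore $O(p\zeta^{1/4})$.

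Since $\|AX\|_2\le\sqrt p\max_k|X_k|$, each law puts mass $O(p^{1+\alpha/2}\zeta^{\alpha/4})$ outside the disc. By the choice of $D$, both bounds are $O(p^{-N-1})$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

Implicit constants depend only on $q$ and $r$. We may assume that $\sigma=0$, that $p$ is large, and that $d^{r+2}\log p\le\sqrt p$. In particular, $d\le p^{1/6}$.

**Stage I: reserving columns.** Put $J=\lfloor p/(2rd)\rfloor$. Repeat the following step $rJ$ times: among the remaining columns, choose a basis of their span with maximal volume, and remove it. The set $M$ of indices left at the end has size at least $p/2$.

By Cramer's rule, every $a_i$ with $i\in M$ is a combination of each removed basis with coefficients in $[-1,1]$. Divide the bases into $r$ groups of $J$. If $i\in M$ and $a_i^\top t=1$, then each group contains at least $J$ indices $k$ with $|a_k^\top t|\ge1/d$.

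In all our models, the coordinates outside $M$ are independent with density $q$, and independent of $X_M$.

**Stage II: smoothing.** Write $q=\epsilon q_0+(1-\epsilon)q_1$, where $\epsilon>0$, $q_1$ is a density, and the density $q_0$ is the square of a smooth compactly supported function. The Fisher information $\mathcal I$ of $q_0$ is finite. Generate each coordinate outside $M$ from this mixture, and call it *marked* if it is drawn from $q_0$.

As $t$ varies, the set $\{k:|a_k^\top t|\ge1/d\}$ takes at most $(4p+1)^d$ values. This is the usual bound on the number of faces in an arrangement of $2p$ hyperplanes. Call the marks *good* if every such set with at least $J$ indices in a group has at least $\epsilon J/2$ marked indices in that group. By Chernoff's bound, the marks fail to be good with probability at most

$$r(4p+1)^de^{-\epsilon J/8}\le e^{-\sqrt p}.$$

Fix good marks, and let $\Gamma$ be the set of marked indices in one group. For $i\in M$, Stage I gives

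$$\sum_{k\in\Gamma}(a_k^\top t)^2\ge\frac{\epsilon J}{2d^2}(a_i^\top t)^2\qquad\text{for all }t.$$

By duality, $a_i=\sum_{k\in\Gamma}c_ka_k$ with $\|c\|_2^2\le2d^2/(\epsilon J)$. Put $N_\Gamma=\sum_{k\in\Gamma}a_kX_k$. For a smooth bounded function $\varphi$, integration by parts gives

$$\big|\mathbb E\,\partial_{a_i}\varphi(y+N_\Gamma)\big|=\Big|\mathbb E\Big[\varphi(y+N_\Gamma)\sum_{k\in\Gamma}c_k\frac{q_0'}{q_0}(X_k)\Big]\Big|\le\sqrt{\mathcal I}\,\|c\|_2\|\varphi\|_\infty\le\eta\|\varphi\|_\infty, \tag{12}$$

where $\eta=O(d^{3/2}/\sqrt p)$. We used that the scores are independent and centered.

Let $m=\lceil C_1d^{r-1}\log p\rceil$, with $C_1=C_1(r)$ large, and choose $2m$ *active* indices in $M$. All inactive coordinates are independent of each other and of the active ones, with density $q$. Let $\nu$ be the law of their contribution to $Y$, conditioned on good marks.

For smooth compactly supported $\varphi$ with $|\varphi|\le1$, put $\tilde\varphi(y)=\int\varphi(y+y')\,\nu(dy')$. Apply (12) with a different group for each derivative. This gives

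$$|\partial_{a_{i_1}}\cdots\partial_{a_{i_j}}\tilde\varphi|\le\eta^j\qquad(j\le r,\ i_1,\dots,i_j\in M). \tag{13}$$

**Stage III: matching moments.** Split the active indices into $m$ independent pairs, and give each pair latent correlation $0$ or $1/2$. This defines $2^m$ models with distinct graphs.

Choose a maximal-volume basis $e_1,\dots,e_{d'}$ among the active columns, and write

$$\sum_{i\text{ active}}a_iX_i=\sum_{l=1}^{d'}\xi_le_l.$$

Then $\|\xi\|_1\le d\sum_{i\text{ active}}|X_i|$. Hence $\mathbb E\|\xi\|_1^j\lesssim(dm)^j$ for $j\le r$.

There are at most $(d+1)^{r-1}$ mixed moments of $\xi$ of order below $r$, each of modulus at most $p^r$. For large $C_1$,

$$2^m>(2p^{2r}+1)^{(d+1)^{r-1}}.$$

Two of the models therefore have all these moments within $p^{-r}$ of each other.

Expand $\tilde\varphi(\sum_l\xi_le_l)$ at $\xi=0$ to order $r-1$, and use (13). Its expectations under the two models differ by at most

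$$p^{-r}e^{d\eta}+O\big((\eta dm)^r\big)\lesssim\Big(\frac{d^{r+2}\log p}{\sqrt p}\Big)^r.$$

Add the contribution of bad marks and take the supremum over $\varphi$. This proves Theorem 3. ∎

**Proof of Corollary 4.** Stages I and II use no moment assumption. Start from $p$ independent coordinates with density $q$, and include all their contributions in $\nu$. For each subset of $m$ fixed active indices, add an independent uniform sign to every coordinate in the subset. This changes exactly those margins to $\tilde q$. Note that $\tilde q\ne q$, since the characteristic function is multiplied by $\cos t$.

Apply Stage III to the contribution of the signs. They are bounded, so every order $r$ is allowed. Taking $d=3$ and an integer $r>2N$ completes the proof. ∎
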